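# The Limits of Hallucination in Transductive Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kakade and Kalai make a batch learner work online by "hallucinating" labeled copies of the $n$ unlabeled points and then minimizing empirical error. Their regret is about $n^{3/4}$, whereas about $\sqrt n$ is possible by other means. We ask what the best distribution of hallucinated examples on those points can achieve. Fix $d\ge2$ and consider classes with $O(s^d)$ labelings of $s$ points. If the hallucination ignores the examples seen so far, the optimal worst-case regret is $\Theta(n^{3/4-1/(4d)})$, and halfspaces in $\mathbb R^d$ are a worst case. When no point repeats, it is $n^{2d/(3d+1)}$ up to a logarithm. If the hallucination may react to past points, but not to their labels or to the current point, a class of polynomial size still forces regret $\Omega(n^{2/3}/\log^2n)$. The lower bounds concern this method, not all efficient learners.

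## 1 Introduction

A learner that always uses the best hypothesis so far can be made to err on almost every round. A classical remedy is to add some invented data first [11, 14]. Kakade and Kalai [13] brought this remedy to the transductive online model [6], where the learner is told the set $\Sigma$ of points that will appear. Their algorithm adds about $n^{1/4}$ copies of each point, with a random label, and follows the empirical minimizer. Its regret is $\tilde O(n^{3/4})$, while exponential weights achieves $\tilde O(\sqrt n)$.

One may hope that the gap comes from a crude choice of distribution. The hallucinated labels could be correlated, tailored to the class, changed over time, or placed on the points that have been recurring. We show that such changes can improve the exponent, but cannot bring it down to $1/2$.

A *hallucination scheme* adds a random set of labeled points of $\Sigma$ to the past examples. It commits to an empirical minimizer, with ties broken by a fixed ordering, before seeing the next point. It knows the class $\mathcal F$ and has unlimited computing power. We call it

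- *one-shot* if the hallucinated set is drawn once, as in [13];
- *timed* if its distribution may depend on the round number;
- *label-free* if its distribution may depend on all past points, but not on their labels.

Each kind includes the previous one. Say that $\mathcal F$ has *growth exponent* $d$ if it labels any $s$ points in at most $C_0s^d$ ways. This covers classes of VC dimension $d$, and halfspaces in $\mathbb R^d$. Constants may depend on $d$ and $C_0$, and $n$ is assumed large.

**Theorem 1.** *Fix $d\ge2$. For every class of growth exponent $d$ and every $\Sigma$, some one-shot scheme has regret $O(n^{3/4-1/(4d)})$. For halfspaces in $\mathbb R^d$, there is a $\Sigma$ on which every timed scheme has regret $\Omega(n^{3/4-1/(4d)})$.*

For halfplanes, for example, the answer is $\Theta(n^{5/8})$. Forbidding repeated points changes the exponent, but a polynomial gap remains.

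**Theorem 2.** *Fix $d\ge2$ and require $|\Sigma|=n$. For every class of growth exponent $d$ and every such $\Sigma$, some one-shot scheme has regret $O(n^{2d/(3d+1)}\log n)$. For some such class and $\Sigma$, every timed scheme has regret $\Omega(n^{2d/(3d+1)})$.*

A label-free scheme is harder to defeat, since it sees where it is being attacked and can add noise there. Nevertheless, on domains of size up to $n^{2/3}$ this ability can be almost worthless.

**Theorem 3.** *Let $m$ be a power of two with $\log^5n\le m\le n^{2/3}$. There is a class of at most $n^5$ functions on a set $\Sigma$ of $m+O(\log n)$ points for which every label-free scheme has regret $\Omega(\sqrt n\,m^{1/4}/\log^2n)$. The scheme of [13], with its number of copies retuned, has regret $O(\sqrt n\,(m\log n)^{1/4})$ on this class.*

For the largest $m$ the lower bound is $\Omega(n^{2/3}/\log^2n)$. Exponential weights has regret $O(\sqrt{n\log n})$ in all three theorems.

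Haghtalab, Han, Shetty and Yang [10] improved the bound of [13] to $O(n^{3/4}d^{1/4})$ and proved lower bounds for their particular algorithms. Other perturbations have been proposed, including correlated ones [4, 9] and ones placed on past points [7]. Cesa-Bianchi and Shamir [8] obtain regret $O(\sqrt{dn})$ efficiently by random playout, when the sequence is a permutation of a known list. Their algorithm must know which entries of the list remain, so it does not conflict with our theorems. Wu [18] proves mistake lower bounds for learners that know the class only through an optimization oracle. Here the class is known, and the obstacle is that a perturbation must be made of examples.

The closest technical precedent is Muthukrishnan and Nikolov's work on private halfspace counting [16], where the required noise is also governed by geometric discrepancy [3, 15]. Our upper bounds borrow their plan of handling half the points at a time with Matoušek's chain decomposition. The use of smoothing and privacy arguments for perturbed leaders comes from [1, 2].

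Section 2 fixes notation, and Section 3 shows that hallucinations must be small. Section 4 proves Theorems 1 and 2, and Section 5 proves Theorem 3. Section 6 lists open problems.

## 2 Models and definitions

An adversary fixes $(x_1,y_1),\dots,(x_n,y_n)$ with $y_i\in\{-1,1\}$. The learner receives $n$ and the set $\Sigma=\{x_1,\dots,x_n\}$. In round $i$ it chooses $h_i\in\mathcal F$ and then sees $(x_i,y_i)$. Its *regret* is its expected number of mistakes minus that of the best $f\in\mathcal F$, maximized over sequences with point set $\Sigma$. The *score* of a round is $y_ih_i(x_i)$, so a difference in mistakes is half the opposite difference in total scores.

We identify $\mathcal F$ with its labelings of $\Sigma$. A data set has *weight vector* $w=\sum y\,e_x$, summed over its examples $(x,y)$. Its empirical minimizers are the maximizers of $\langle w,f\rangle$. Let $M(w)$ be the first of these in an arbitrary fixed ordering, and put
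$$\|w\|=\max_{f\in\mathcal F}|\langle w,f\rangle|.$$
The usual norms are written $|w|_1$ and $|w|_2$.

### 2.1 Schemes and adversaries

Let $\theta_i$ be the weight vector of the first $i$ examples. A scheme plays $h_i=M(\theta_{i-1}+r_i)$ for a random $r_i\in\mathbb Z^\Sigma$. For a label-free scheme, the law of $r_i$ depends on the sequence only through $x_1,\dots,x_{i-1}$.

For a lower bound, it suffices to give a random prefix of length at most $n/2$ and a random comparator $f$. We complete the prefix to a sequence with point set $\Sigma$, labeling the new examples by $f$. This cannot reduce the regret against $f$. It is always possible below, since either $|\Sigma|\le n/2$, or $|\Sigma|=n$ and the prefix has no repeats.

The adversary can *stall* on any sequence of points. It gives each odd-numbered occurrence of a point a fresh random sign, and gives the next occurrence the opposite sign.

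**Observation 1.** *Always $M(w+e_x)(x)\ge M(w-e_x)(x)$. Hence a label-free scheme errs with probability at least $1/2$ in each stalling round.*

*Proof.* Adding the optimality inequalities of the two maximizers gives the first claim. An odd occurrence has a fresh label. At an even occurrence with label $-y$, the scheme plays $M(w+ye_x)$, where $w$ is independent of $y$. By the first claim, it errs for at least one value of $y$. □

## 3 Warmup: hallucinations must be small

A large hallucination is costly because real examples take a long time to overrule it.

**Lemma 1.** *Let $\mathcal F$ be closed under negation and contain the two constants. Suppose no other member is constant on $P\subseteq\Sigma$. Consider a random unlabeled prefix such that:*

1. *at all times, at most $|P|+1$ points have occurred an odd number of times;*
2. *in each of the last $T$ rounds, each point of $P$ has probability at least $\gamma$ given the past.*

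*If a label-free scheme has regret at most $R$, where $R\ge1$, then for $0<z\le4T$,*
$$\sum_i\Pr[\|r_i\|>z]=O(RT/z).$$
*The sum is over the last $T$ rounds, and the constant depends only on $|P|$ and $\gamma$.*

*Proof.* Let $W=\lfloor z/4\rfloor$. The claim is trivial if $W\le|P|$. Otherwise split the $T$ rounds into at most $2T/W$ intervals of length at most $W$, and fix one. Stall until it begins, then label all its examples with one random sign $s$. The comparator is the constant $s$, which errs on half the stalling rounds in expectation.

Within the interval, $|\theta_{i-1}|_1\le2W$. Suppose $\|r_i\|>4W$. With conditional probability at least $1/2$ we have $\langle r_i,s\mathbf1\rangle\le0$. Then the constant $s$ has inner product at most $2W$ with $\theta_{i-1}+r_i$, while some function has more. So $h_i$ differs from $s$ somewhere on $P$, and errs with probability at least $\gamma$.

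By Observation 1, the interval contributes at most $2R/\gamma$ to the sum. □

## 4 Fixed dimension

Put $\alpha=\frac12-\frac1{2d}$. For Theorem 1 let $\rho=n^{(1+\alpha)/2}$ and $N=n$. For Theorem 2 let $\rho=N=n^{1/(2-\alpha)}$. In both cases $\rho$ is the claimed rate, and $t=n/\rho$ satisfies
$$tN^\alpha=\rho,\qquad t=o(\rho),\qquad\rho=o(n).$$

### 4.1 Lower bounds

Let $q=\lfloor(N/50)^{1/d}\rfloor$ and $m=q^d$. Take the grid $\{1,\dots,q\}^d$ and replace its last coordinate by the *height* $1+\sum_j(x_j-1)q^{j-1}$. This is an invertible affine map. The resulting *sites* have heights $1,\dots,m$, and we name them by height. Let $P$ be the $p=2^d$ corners of the box $[-\Lambda,\Lambda]^{d-1}\times[0,m+1]$, where $\Lambda=q(m+1)$.

Let $\mathcal F$ consist of the halfspace labelings of the sites and corners. Write $f_l$ for the one that is positive exactly at heights at most $l$.

**Lemma 2.** *(a) Only the constants are constant on $P$.*

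*(b) The members positive on the bottom corners and negative on the top corners are $f_0,\dots,f_m$.*

*(c) Every weight vector satisfies $\sum_{j=1}^m|r_j|=O(m^{1-\alpha}\|r\|)$.*

*Proof.* Part (a) holds because the box contains the sites.

For (b), write the affine function as $\langle v,x'\rangle+b-ch$, where $h$ is the height. The corner signs give $b\ge\Lambda|v|_1$ and $b+\Lambda|v|_1<c(m+1)$. Thus $c>2q|v|_1$, and the function decreases from each site to the next.

Part (c) is a weighted form of Alexander's discrepancy bound [3] (see also [5]). Each corner can be cut off by a halfspace, so its weight is at most $\|r\|$ in absolute value. Hence the sites in any halfspace have total weight $O(\|r\|)$. Return to the original grid, discard the corners, and add weight at the origin to make the total zero. Halfspace sums remain $O(\|r\|)$. For a unit vector $v$,
$$-\tfrac12\sum_{x,y}r_xr_y|\langle v,x-y\rangle|=\int_{\mathbb R}\Big(\sum_{\langle v,x\rangle\le b}r_x\Big)^2db=O(q\|r\|^2).$$
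Average over $v$ and use $|x|_2=c\int_0^\infty(1-e^{-s|x|_2^2})s^{-3/2}ds$. This gives
$$\int_0^\infty Q(s)s^{-3/2}ds=O(q\|r\|^2),\qquad Q(s)=\sum_{x,y}r_xr_ye^{-s|x-y|_2^2}.$$
The Gaussian kernel is positive semidefinite, so $Q\ge0$. Once $s$ exceeds a constant, its off-diagonal row sums on $\mathbb Z^d$ are at most $1/2$, so $Q(s)\ge\frac12\sum_xr_x^2$. Therefore $\sum_jr_j^2=O(q\|r\|^2)$. Cauchy–Schwarz finishes the proof, since $\sqrt{mq}=m^{1-\alpha}$. □

So a small hallucination leaves most sites with little noise. The adversary exploits this by dragging the leader across many sites.

Choose an even integer $a\in[t,2t]$, and set $k=\lfloor\rho/(100p^2)\rfloor\le m$ and $K=ak$. Then $K=\Theta(n)$ and $K\le n/(50p^2)$.

For a *window* of $k$ consecutive sites, define weight vectors $v_0,\dots,v_{2K}$. The vector $v_0$ is $-a$ throughout the window. Each step adds $1$ at the lowest window site whose weight is below $a$. The *tour* is the cycle of $4K$ steps from $v_0$ to $v_{2K}$ and back. Each step is one labeled example.

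**The sweeping adversary:**

- Choose one of $\lfloor m/k\rfloor$ disjoint windows and an even position on its tour, both uniformly.
- Present each corner $K$ times, positive at the bottom and negative at the top.
- Present each window site $a$ times, with labels that produce the chosen starting weights.
- Follow the tour for $2K$ rounds.

For Theorem 1, $\Sigma$ consists of the sites and corners. For Theorem 2, we use halfspaces on $\mathbb R^d\times\mathbb N$ that ignore the last coordinate. We take $5a$ copies of each site and at least $(p+3)K$ of each corner, $n$ points in all. This is possible because $5am\le n/5$ and $p(p+3)K\le n/25$. Every presentation can then use a new copy. In the analysis, including Lemma 1, we identify copies and add their weights.

*Proof of the lower bounds in Theorems 1 and 2.* Suppose a timed scheme has regret at most $\epsilon^2\rho$, for a small constant $\epsilon$.

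Call $v_{2aj}$ a *junction*, for $0\le j\le k$. At an interior junction, the window has weight $a$ up to some site $l$ and $-a$ beyond it. We claim that the scheme plays $f_l$ there, provided that:

1. the window has at least $k/20$ sites on each side of the cut;
2. $\|r_i\|\le\epsilon\rho$;
3. $\sum_{j\in J}|(r_i)_j|<a|J|$ for every interval $J$ of sites that ends at $l$ or starts at $l+1$.

Indeed, $f_l$ agrees in sign with every nonzero real weight. A rival that is wrong on a corner trails it by at least $2K$ on the real weights. A rival $f_{l'}$ with $|l'-l|\ge k/20$ trails by at least $K/10$. Both amounts exceed $2\|r_i\|$. Any other $f_{l'}$ trails by $2a|l'-l|$, and condition 3 prevents the hallucination from making this up.

Now choose uniformly a window, an index $j\in\{1,\dots,k\}$, and one of the $K$ tour rounds that begin at an even position. We bound the probability that each condition fails.

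Condition 1 fails with probability at most $1/10+o(1)$.

Condition 2 fails with probability $O(\epsilon)$. To see this, apply Lemma 1 to $(p+3)K$ uniformly random corners with $T=2K$. A timed scheme has the same laws of $r_i$ on that prefix.

Condition 3 fails for at most $2\sum_j|(r_i)_j|/a$ cuts. Indeed, by a greedy choice from the right, the right endpoints of violating intervals are covered by disjoint violating intervals, and likewise for left endpoints. Our cut is uniform among at least $m/2$ cuts. So when condition 2 holds, Lemma 2(c) bounds the failure probability by $O(\epsilon\rho/(am^\alpha))=O(\epsilon)$.

For small $\epsilon$, it follows that the number $G$ of interior junctions where the scheme would play $f_l$ has mean at least $3k/4$.

Fix a round, the window and $r_i$. The tour position is uniform among the $2K$ positions of one parity. A state that is not a junction occurs at two positions, which present the same site with opposite labels. The scheme errs at exactly one of them. An interior junction is left by the example $(l+1,+1)$ or $(l,-1)$, and $f_l$ errs on both. So the mistake probability is $1/2$ at odd positions and at least $(K-k+2G)/(2K)$ at even ones. The scheme therefore makes at least $K+k/4$ expected mistakes on the tour.

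Some $f_l$ agrees in sign with all the nonzero final weights. It scores at least $K-a$ on the $3K$ site examples, so it makes at most $K+a/2$ mistakes in all. The regret is at least $k/4-a/2=\Omega(\rho)$, which is a contradiction for small $\epsilon$. □

### 4.2 Matching schemes

Say that $w$ is *tied at $x$* if $\langle w,f\rangle$ has maximizers with both values of $f(x)$. The next lemma restates the analysis in [13].

**Lemma 3.** *On any sequence, a one-shot scheme has regret at most*
$$\mathbf E\|r\|+\sum_i\Pr[\theta_{i-1}+r\text{ is tied at }x_i].$$

*Proof.* Let $V(w)=\max_f\langle w,f\rangle$. For integer $w$, all the inner products have the same parity. So $V(w+ye_x)-V(w)=yM(w)(x)$ unless $w$ is tied at $x$, in which case the left side is larger by at most $2$. Sum over the rounds and use $V(\theta_n+r)-V(r)\ge V(\theta_n)-2\|r\|$. □

We will construct a real vector $\xi$ and round it to $r=\lfloor\xi+U\rfloor$, with $U$ uniform in $[0,1)^\Sigma$. Rounding commutes with integer shifts. By Hoeffding's inequality and a union bound, $\mathbf E\|r-\xi\|=O(\sqrt{n\log n})=o(\rho)$.

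We use Haussler's packing lemma [12], in the form of [16, Lemma 11]. For growth exponent $d$, any family of labelings of $s$ points at pairwise Hamming distance at least $\delta\in[1,s]$ has size $O((s/\delta)^d)$.

Given $S\subseteq\Sigma$ of size $s$, take maximal families at pairwise distance more than $s2^{-j}$, for $j=0,1,\dots$ until $2^j>s$. Link each member to a nearest member of the preceding family. The first family and the successive differences give sets $U_0,U_1,\ldots\subseteq\mathbb R^S$ with
$$|U_j|=O(2^{jd}),\qquad|u|_2^2\le8s2^{-j}\ \ (u\in U_j),\qquad\mathcal F|_S\subseteq U_0+U_1+\cdots.\tag{1}$$

**Lemma 4.** *There is a density $\nu$ on $\mathbb R^S$, supported where $\|\xi\|=O(s^\alpha)$, such that $\int|\partial_x\nu|=O(1)$ for at least half of the points $x\in S$.*

*Proof.* Put $J=(\log_2s)/d$ and $\Delta_j=s^\alpha2^{-|j-J|/4}$. Let $\psi(z)$ equal $1$ for $|z|\le1/2$, equal $\sin^2\pi z$ for $1/2\le|z|\le1$, and vanish elsewhere. It is even and log-concave, and has a Lipschitz derivative. Define
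$$\nu(\xi)\propto e^{-|\xi|_2^2/2}\prod_j\prod_{u\in U_j\setminus\{0\}}\psi(\langle u,\xi\rangle/\Delta_j).$$
On its support, $\|\xi\|\le\sum_j\Delta_j=O(s^\alpha)$.

Let $\chi=(-\log\psi)''$, which is $0$ for $|z|<1/2$ and $2\pi^2/\psi$ for $1/2<|z|<1$. For each factor put $\lambda=\Delta_j/|u|_2$ and $Z=\langle u,\xi\rangle/\Delta_j$. Since $\int\partial_x^2\nu=0$,
$$\sum_x\int\frac{(\partial_x\nu)^2}{\nu}=\sum_x\mathbf E[-\partial_x^2\log\nu]=s+\sum_{j,u}\lambda^{-2}\,\mathbf E\chi(Z).\tag{2}$$

The density of $Z$ is proportional to $e^{-\lambda^2z^2/2}\psi(z)H(z)$, where $H$ is even. It is also log-concave, because marginals of log-concave functions are log-concave [17]. So $H$ is nonincreasing in $|z|$, while $\chi$ is nondecreasing. Removing $H$ can thus only increase the mean of $\chi$. Restricting the normalizing integral to $|z|\le1/4$, we get
$$\mathbf E\chi(Z)\le\frac{2\pi^2e^{-\lambda^2/8}}{\frac12e^{-\lambda^2/32}}=4\pi^2e^{-3\lambda^2/32}.$$

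By (1), $\lambda^2\ge2^{(j-J)-|j-J|/2}/8$ and $|U_j|=O(s2^{(j-J)d})$. For $i\ge0$, level $J-i$ contributes $O(s2^{-i(d-3/2)})$ to (2), and level $J+i$ contributes $O(s2^{id}e^{-c2^{i/2}})$. Since $d\ge2$, the total is $O(s)$. Markov's inequality and Cauchy–Schwarz give the claim. □

*Proof of the upper bound in Theorem 1.* Apply Lemma 4 to $\Sigma$, then to the points for which the derivative bound was not obtained, and so on. Let $\xi$ be $t$ times the sum of independent samples from these densities, extended by zero. The sets halve in size, so $\|\xi\|=O(tn^\alpha)$.

Fix a point $x$ and the density $\nu$ that handles it. Condition on all randomness except coordinate $x$ of that sample. At most one value of $r_x$ gives a tie at $x$, and it confines this coordinate to an interval of length $1/t$. On each line in direction $e_x$, the maximum of $\nu$ is at most the integral of $|\partial_x\nu|$. So a tie has probability at most $t^{-1}\int|\partial_x\nu|=O(1/t)$. Lemma 3 gives regret $O(tn^\alpha+n/t)=O(\rho)$. □

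For distinct points we use a different fact: only a few points of a batch tend to be tied at once.

*Proof of the upper bound in Theorem 2.* Given $S$ of size $s$, define the real number $J$ by $2^{Jd}=s/t$, and let $\Delta=t(s/t)^\alpha$. Put
$$\Delta_j=\Delta2^{-(J-j)/4},\qquad B=\sum_{0\le j\le J}\ \sum_{u\in U_j}uu^\top/\Delta_j^2.$$
By (1), $\operatorname{tr}B=O(s/t^2)$. So $B_{xx}=O(t^{-2})$ on a set $S'$ containing half of $S$. On $S'$, draw a centered Gaussian with inverse covariance $I/t+B|_{S'\times S'}$.

Its inner product with $u\in U_j$ has variance at most $\Delta_j^2$ if $j\le J$, and at most $t|u|_2^2\le8\Delta^22^{J-j}$ otherwise. So its inner product with any $f$ has standard deviation $O(\Delta)$.

Start with $S=\Sigma$ and repeat independently on $S\setminus S'$. We obtain a Gaussian $\xi$ on $\Sigma$ with
$$\mathbf E\|\xi\|=O\big(t(n/t)^\alpha\sqrt{\log n}\big)=O(\rho\sqrt{\log n}).$$
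Its inverse covariance $A$ is $I/t$ plus a positive semidefinite matrix with diagonal $O(t^{-2})$. Take $b=\lfloor ct/\log n\rfloor$ with $c$ small. Every signed sum $v$ of at most $b$ distinct unit vectors then satisfies
$$v^\top Av\le b/t+O(b^2/t^2)\le1/(8\ln n).\tag{3}$$

Split the rounds into batches of at most $b$, and consider a batch that starts at weights $\theta$. Within it, $\theta_{i-1}=\theta+v$ with $v$ as in (3). Under the law of $\xi+v$, the log-likelihood ratio against $\xi$ is normal with variance $v^\top Av$ and mean half that. It exceeds $1$ with probability at most $1/n$. Hence
$$\Pr[\theta_{i-1}+r\text{ tied at }x_i]\le e\cdot\Pr[\theta+r\text{ tied at }x_i]+1/n.$$

By Observation 1, the indicator that $w$ is tied at $x$ is at most $\frac12\big(M(w+e_x)(x)-M(w-e_x)(x)\big)$. Put $\zeta=A\xi$ and $h=M(\theta+r)$. The likelihood ratio of the shift $\pm e_x$ is $e^{\pm\zeta_x-A_{xx}/2}$. Summing over the points of the batch,
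$$\sum_x\Pr[\theta+r\text{ tied at }x]\le\mathbf E\sum_xh(x)e^{-A_{xx}/2}\sinh\zeta_x\le\mathbf E\max_f\sum_xf(x)\zeta_x+\sum_xA_{xx}.$$
The last step uses $\mathbf E(e^{-A_{xx}/2}\sinh\zeta_x-\zeta_x)^2=\sinh A_{xx}-A_{xx}\le A_{xx}^2$.

The maximum is over $O(n^d)$ centered Gaussians whose variances obey (3), so its mean is $O(1)$. Also $\sum_xA_{xx}=O(b/t)=O(1)$. Thus there are $O(n/b)=O(\rho\log n)$ expected ties in all, and Lemma 3 applies. □

**Remark 1.** The same proof with $B=0$ and $t=n^{1/3}$ gives regret $O(n^{2/3}\log n)$ on distinct points. That scheme needs no knowledge of the class. It is the algorithm of [13] with rounded Gaussian counts of size about $n^{1/6}$.

## 5 General setting: label-free schemes

We now hide the attack in the labels. The labels of a few points spell an address, which is secretly wired to one *leaf*. Random labels on that leaf give the address a small advantage. When the adversary later moves to a new address, the leader stays with the old one slightly too long. To correct this, a scheme would have to penalize an address it does not know, or add noise to most leaves, which Lemma 1 forbids.

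### 5.1 The class and the adversary

Write $m=2^\ell$. The set $\Sigma$ consists of *register* points $1,\dots,\ell$, the $m$ leaves, $\lceil4\log_2n\rceil+2$ *key* points, and two *test* points $z_+,z_-$.

Let $\Pi$ be a list of $n^4$ bijections from $\{-1,1\}^\ell$ to the leaves, to be chosen in Lemma 6. Give each pair $(g,\pi)\in\{-1,1\}\times\Pi$ its own nonconstant labeling of the key points. The functions of $\mathcal F_{g,\pi}$ use this labeling and have $f(z_\pm)=\pm1$. There is one for each address $a\in\{-1,1\}^\ell$ and sign $c$. It equals $a$ on the register, $c$ on the leaf $\pi(a)$, and $g$ on all other leaves.

Add $2m$ functions that equal a row of a Hadamard matrix, or its negative, on the leaves. They are $-1$ at $z_+$ and $+1$ at all remaining points. Finally add the constants and close under negation. The resulting class $\mathcal F$ has at most $n^5$ members.

By Parseval's identity, the Hadamard functions give
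$$\sum_{\text{leaves }u}|r_u|\le\sqrt m\,\|r\|.\tag{4}$$
Also $|r_x|\le\|r\|$ for each leaf or register point $x$, since two members of $\mathcal F$ differ only at $x$.

Let $T=\lfloor n/(200\log_2n)\rfloor$, and let $L$ be the least even integer that is at least $n/\sqrt m$. Then $\ell L=o(T)$.

Each register point $j$ has a sign $s_j$ and a *phase* $\phi_j\in\{0,\dots,2L-1\}$. Its real weight is $s_j\lambda(\phi_j)$, where $\lambda(\phi)=\min(\phi,2L-\phi)$. A *tick* presents $j$ with label $s_j$ if $\phi_j<L$, and with label $-s_j$ otherwise. It then increases $\phi_j$ by one modulo $2L$. When the phase returns to zero, $s_j$ is redrawn uniformly.

**The hidden-address adversary:**

- Choose $(g,\pi)$, the signs, and even initial phases, all independently and uniformly.
- Present each key and test point $8T$ times, labeled as in $\mathcal F_{g,\pi}$.
- For each $j$, stall on $j$ for $L-\lambda(\phi_j)$ rounds, then present $(j,s_j)$ for $\lambda(\phi_j)$ rounds.
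- Run $T$ *main rounds*. Each presents $(z_+,+1)$ or $(z_-,-1)$ with probability $1/4$ apiece, and otherwise takes the next step of the current episode.
- An *episode* presents the leaf $\pi(s)$ for $L$ steps with independent random labels. It then ticks each of $1,\dots,\ell$ in turn, $2L$ times each.

An episode restores the phases and redraws every sign exactly once. So the addresses at the starts of episodes are independent and uniform. It follows that the leaves presented are independent and uniform, and that *the unlabeled sequence is independent of $g$, $\pi$ and the initial phases*.

The prefix has length at most $n/2$. All runs of a point, apart from the random tests, have even length. Thus Lemma 1 applies to the main rounds with $P=\{z_+,z_-\}$.

In a main round with $\|r_i\|\le4T$, the scheme plays in $\mathcal F_{g,\pi}$. Any other function loses at least $16T$ on a key or test point. It regains at most $2(\ell L+T)$ from the other real weights and $8T$ from $r_i$.

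### 5.2 The score of a tick

Condition on the unlabeled history, on round $i$ being a tick of $j$, and on a value of $r_i$ with $\|r_i\|\le4T$. Let $\tau$ count the earlier ticks of $j$ in this episode. Let $u$ be the episode's leaf and $a=\pi^{-1}(u)$ its address.

Let $w$ be $\theta_{i-1}+r_i$ with the real weight of $j$ removed. Let $V_\pm$ be the maximum of $\langle w,f\rangle$ over $f\in\mathcal F_{g,\pi}$ with $f(j)=\pm1$. Define
$$\Delta=(V_+-V_-)/2,\qquad D=a_j\operatorname{clip}(\Delta),$$
where clip truncates to $[-\lambda(\tau),\lambda(\tau)]$.

**Lemma 5.** *The expected score of the tick is $-\mathbf ED/(2L)+O(1/L)$.*

*Proof.* Condition further on everything except the phase of $j$ and the sign drawn for $j$ in this episode. This fixes $\Delta$ and $a_j$. When $j$ has real weight $v\ne-\Delta$, the prediction is $\operatorname{sgn}(\Delta+v)$.

The current phase $\phi$ is uniform among the $L$ values with the parity of $\tau$. The current sign $s_j$ equals $a_j$ if $\phi\ge\tau$, and is a fresh random sign if $\phi<\tau$. Except at $O(1)$ phases, the score equals the derivative of $|\Delta+s_j\lambda(\phi)|$ with respect to $\phi$.

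The expected score is thus a bounded step function of $\phi$ with $O(1)$ jumps. Replacing $\phi$ by a uniform real number in $[0,2L]$ changes its mean by $O(1/L)$. Writing $\lambda=\lambda(\tau)$, its integrals over $[0,\tau]$ and $[\tau,2L]$ add up to
$$\Big(\frac{|\Delta+\lambda|+|\Delta-\lambda|}2-|\Delta|\Big)+\Big(|\Delta|-|\Delta+a_j\lambda|\Big)=-D.\qquad\square$$

Call the tick *good* if $j=1$, $\lambda(\tau)\ge L/2$ and $\|r_i\|\le L/(8\ell)$.

**Lemma 6.** *The list $\Pi$ can be chosen, independently of the scheme, so that for an absolute constant $c>0$ we always have*
$$\mathbf ED\ge c\sqrt L\cdot\mathbf1[\text{good}]-\frac{\sqrt L+\|r_i\|}{\sqrt m}-2.$$

*Proof.* Condition on $g$, the leaf labels, the phases of the other register points, and the new signs of the points before $j$. The bijection $\pi$ is still uniform in $\Pi$. Each point $j'>j$ has real weight $a_{j'}\lambda(\phi_{j'})$, and the rest of $w$ on the register and leaves is fixed.

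So $D$ is a function of $\pi$, bounded by $n$, and specified by $O(n)$ integers of absolute value at most $n$. There are $e^{O(n\log n)}$ such functions. Draw $\Pi$ at random. By Hoeffding's inequality, some choice makes the average of every such function lie within $1$ of its average over all bijections. At a cost of $1$, we may therefore take $\pi$ uniform over all bijections.

For a leaf $v$ put $\beta_v=|w_v|-gw_v\ge0$. Up to a common constant, the best function with address $a'$ has inner product
$$\sum_{j'=1}^{\ell}w_{j'}a'_{j'}+\beta_{\pi(a')}.$$
Let $a^+$ and $a^-$ be the addresses that agree with $a$ off $j$, with $a^\pm_j=\pm1$. Condition on this pair, on the values of $\pi$ elsewhere, and on the leaf $u'\ne u$ wired to the pair. The leaf $u'$ is uniform among the other leaves. Now $w$ is fixed on the register and leaves, and $a_j$ is a uniform sign.

The quantity $V_\pm$ is a nondecreasing, 1-Lipschitz function of the bonus $\beta$ assigned to $a^\pm$. Hence the value of $\Delta$ when $a_j=1$, minus its value when $a_j=-1$, lies between $0$ and $\beta_u-\beta_{u'}$. Clipping preserves this property. The conditional mean of $D$ is therefore at least $-\beta_{u'}/2$.

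Now suppose that the tick is good, that $\lambda(\phi_{j'})>L/(4\ell)$ for all $j'\ge2$, and that all real leaf weights are at most $L/(8\ell)$ in absolute value. An address that differs from $a$ at some $j'\ge2$ loses more than $L/(2\ell)$ on the real register weights. It regains at most $L/(4\ell)$ from $r_i$ and $L/(4\ell)$ from real leaf weights. So $V_\pm$ is attained at $a^\pm$. The same two bounds give $|\Delta|\le L/(4\ell)$, so no clipping occurs. The conditional mean of $D$ is then exactly $(\beta_u-\beta_{u'})/2$.

It remains to average. The condition on the phases has probability at least $1/2$, independently of $g$ and the leaf labels. The condition on the leaves fails with probability $e^{-n^{\Omega(1)}}$, since $L\ge n^{2/3}$. This failure changes the mean by $o(1)$.

Averaging over $g$ turns $\beta_v$ into $|w_v|$. The real weight of $u$ is a sum of at least $L$ independent signs, and they are independent of $r_i$. So $\mathbf E\beta_u=\Omega(\sqrt L)$.

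There are at most $\sqrt m$ episodes, and each adds at most $\sqrt L$ to the expected sum of the absolute real leaf weights. With (4), this gives
$$\mathbf E\beta_{u'}\le\frac{\sqrt m\,(\sqrt L+\|r_i\|)}{m-1}\le\frac{2(\sqrt L+\|r_i\|)}{\sqrt m}.\qquad\square$$

*Proof of Theorem 3.* Let $R\ge1$ bound the regret. As comparator, take the member of $\mathcal F_{g,\pi}$ that has the final signs on the register and equals $g$ on every leaf. It is correct on all key and test examples. Its expected score is $0$ on the leaves and $\ell L/2$ on the register.

The scheme also has expected score $0$ on the leaves. By Observation 1, it expects at most $\ell L/2$ while the register is initialized. So its expected total score $S$ on ticks satisfies $S\ge-2R$.

Lemma 1 gives the following bounds, the last by integrating over $z$:
$$\sum_i\Pr[\|r_i\|>4T]=O(R),\qquad\sum_i\Pr\Big[\|r_i\|>\frac L{8\ell}\Big]=O\Big(\frac{RT\ell}L\Big),$$
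$$\sum_i\mathbf E\min(\|r_i\|,4T)=O(RT\log n).$$
The expected number of ticks with $j=1$ and $\lambda(\tau)\ge L/2$ is $\Omega(T/\ell)$. Bound the score by $1$ when $\|r_i\|>4T$, and use Lemmas 5 and 6 otherwise. We find
$$-2R\le S\le-\frac{c'T}{\ell\sqrt L}+O\Big(R+\frac{RT\ell}{L^{3/2}}+\frac{RT\log n}{L\sqrt m}+\frac T{\sqrt{Lm}}+\frac TL\Big).$$

Put $\rho=\sqrt n\,m^{1/4}$. Both $n/\sqrt L$ and $\sqrt{Lm}$ are $\Theta(\rho)$, and $L\ge\rho$ because $m\le n^{2/3}$. Dividing by $T/(\ell\sqrt L)$ gives
$$c'\le O(R\log^2n/\rho)+o(1),$$
which is the lower bound.

For the upper bound, draw the $r_x$ independently and uniformly from $\{-\eta,\dots,\eta\}$. Lemma 3 gives regret $O(\eta\sqrt{m\log n}+n/\eta)$. Take $\eta=\lceil\sqrt n/(m\log n)^{1/4}\rceil$. □

## 6 Conclusions and open problems

We have found the best regret exponent of one-shot and timed hallucination for each growth exponent $d\ge2$, with and without repeated points. We have also shown that reacting to past unlabeled points does not, in general, recover the optimal rate.

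Three questions remain. First, halfspaces in $\mathbb R^d$ have VC dimension $d+1$. For VC dimension $v\ge3$, Theorem 1 therefore only places the exponent between $\frac34-\frac1{4(v-1)}$ and $\frac34-\frac1{4v}$. Second, for label-free schemes on classes of polynomial size with $|\Sigma|$ unrestricted, the exponent lies between $2/3$ and $3/4$. Third, Theorem 3 does not cover improper schemes that see the current point before hallucinating.
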